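# How much imprecision is needed to learn an equilibrium using the imprecise Dirichlet model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quaeghebeur and de Cooman introduced fictitious play based on the imprecise Dirichlet model, and proved that the observed frequencies can only converge to an equilibrium. We ask how large the prior strength $r$ must be for convergence to be possible at all, when the players may coordinate their choices among the optimal strategies in any way. Every equilibrium of every $N\times N$ game is a possible limit if and only if $r\ge N-1$. For odd $N\ge3$ and $r<N-1$, we construct an open set of two-player games, with $N$ strategies for one player and a unique equilibrium, in which no sequence of optimal choices converges. This bound is exact; for even $N$ a gap of one remains. For three players with at most $N$ strategies each, the threshold for convergence to be possible in every game is exactly $N-1$ for all $N\ge5$.

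*Key words:* learning, fictitious play, imprecise Dirichlet model, prior strength, non-convergence

*MSC:* 91A26, 62F15, 91A05

## 1 Introduction

This paper concerns the limits of the learning model of Quaeghebeur and de Cooman [7]. In that model, a game is played repeatedly, and each player describes his opponent by an imprecise Dirichlet model, or IDM [12]. His beliefs then form a set of mixed strategies, and he may play a best reply to any of them. The size of this set is governed by one number, the prior strength $r$.

If the observed frequencies converge, their limit is an equilibrium [7, Theorem 4]. But can they converge? The IDM often leaves several strategies optimal, and it is suggested in [7, Sec. 6] that further criteria could use this freedom to steer play towards a goal. We give the players every advantage in doing so. They may know the whole game and agree on all their moves in advance, provided each move is optimal when it is made.

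It is easy to see that $r\ge N-1$ suffices to steer play to any equilibrium in which each player uses at most $N$ strategies. Our contribution consists of matching lower bounds. For every $r<N-1$ there is an $N\times N$ game with an equilibrium that cannot be learned. When $N$ is odd, we add strategies for one player so that this equilibrium becomes the only one, and then *no* history converges. Both examples survive small changes of the payoffs. With a third player, we obtain a game without convergent histories for either parity of $N$.

Why do the familiar counterexamples to fictitious play not settle this? They show that some, or most, trajectories miss an equilibrium, whereas we must exclude all of them. Moreover, if mixed strategies were observed, the players could simply repeat an equilibrium forever, for any $r$. So the obstruction has to come from the fact that the observed counts are integers.

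We fix notation in Sec. 2. In Sec. 3 we give the upper bound and identify the rounds in which a smaller $r$ causes trouble. The games are built in Sec. 4. The lower bounds are stated, and compared with earlier work, in Sec. 5. The proofs follow the conclusions, in the Appendix.

## 2 Basic concepts and notation

We call the two players Row and Column. We identify a pure strategy $k$ with the vertex $e_k$ of the simplex of mixed strategies. The vectors $x_t$ and $y_t$ count how often Row and Column have played each pure strategy in the first $t$ rounds, and $\nu_t=(x_t/t,\,y_t/t)$ is the profile of *observed frequencies*.

Both players use an IDM with prior strength $r>0$, written $r_0$ in [7]. Let $\Delta$ be Row's simplex. After $t$ rounds, Column's *assessment* of Row is

$$\mu(x_t)=\Big\{\frac{x_t+r\rho}{t+r}:\rho\in\Delta\Big\}=\{\sigma\in\Delta:\ (t+r)\sigma\ge x_t\},\tag{1}$$

and Row's assessment $\mu(y_t)$ is defined in the same way.

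An *$r$-history* is an infinite sequence of pure strategy profiles such that, for all $t\ge0$, each player's strategy in round $t+1$ is a best reply to some element of his assessment after $t$ rounds. These are exactly the histories compatible with some myopic behavior rules in the sense of [7, Sec. 4.4], whether randomized or not. The sets (1) grow with $r$. So the $r$-histories include the histories of classical fictitious play, and those of every precise Dirichlet model of strength at most $r$, under any tie-breaking.

With more than two players, we follow the first option mentioned in [7, Sec. 6]. Each player keeps a separate IDM for each opponent, and plays a best reply to a product of elements of his assessments. Our proofs remain valid if mixtures of such products are allowed.

An $r$-history *converges* if $\nu_t$ does. The limit is then an equilibrium, for any number of players: a strategy with positive limiting frequency is played infinitely often, as a best reply to beliefs that tend to the limit.

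We call an equilibrium *out of reach* if it has a neighborhood in which the frequencies of no $r$-history remain for all large $t$.

## 3 Keeping an equilibrium among the assessments

The obvious way to converge to an equilibrium is to keep it inside the assessments forever. We first show when this can be done (Sec. 3.1), and then see how it breaks down (Sec. 3.2).

### 3.1 Sufficient imprecision

By Eq. (1), a strategy $p$ belongs to $\mu(x_t)$ exactly when no count exceeds its quota $(t+r)p_k$. Respecting these quotas is an apportionment problem.

**Theorem 1 (convergence is possible when $r\ge N-1$)** *Let $\sigma_*$ be an equilibrium of a finite game in which no player uses more than $N$ pure strategies. If $r\ge N-1$, then some $r$-history satisfies $\|\nu_t-\sigma_*\|_\infty\le r/t$ for all $t\ge1$. A two-player game in which one player has at most $N$ pure strategies always has such an equilibrium.*

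We claim no novelty for the counting argument behind this result. It is the one underlying Jefferson's apportionment method [1], and is related to the chairman assignment problem [11].

### 3.2 Critical rounds

From now on, let $N\ge2$, $n=N-1$ and $0<r<n$. Row's pure strategies are $0,1,\dots,n$. Put

$$\theta=\frac{n-r}{2n},\qquad d=\frac{\theta^n}{2}.$$

For a completely mixed $p\in\Delta$, define the *excess* $\xi_t=x_t-(t+r)p$. Its components sum to $-r$. We call $t$ *critical* for $p$ if the fractional part of $(t+r)p_i$ lies in $(1-2\theta,\,1-\theta)$ for every $i\ge1$. At a critical $t$, whatever Row has played,

$$\xi_t(0)>0\qquad\text{or}\qquad \xi_t(i)\ge\theta\ \text{ for some } i\ge1.\tag{2}$$

Indeed, if $\xi_t(i)<\theta$, then the integer $x_t(i)$ is at most $\lfloor(t+r)p_i\rfloor$, so $\xi_t(i)<-(1-2\theta)=-r/n$. If this holds for all $i\ge1$, then $\xi_t(0)>0$.

So $p$ drops out of Column's assessment at every critical round. This alone does not prevent convergence, since a player need not consider an equilibrium possible in order to play a strategy in its support. We need a game in which neither alternative in Eq. (2) can be sustained.

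## 4 Constructing the games

We start with a game in which both players have the same payoff (Sec. 4.1). We then remove all its equilibria but one, using extra columns (Sec. 4.2) or a third player (Sec. 4.3).

### 4.1 The basic game

Let $\gamma=d/(2n)$, and define

$$q=(1-n\gamma,\gamma,\dots,\gamma),\qquad c=(\gamma/2,1,\dots,1),\qquad \langle z,z'\rangle=\sum_{k=0}^n c_kz_kz'_k .$$

We write $H$ for the $n$-dimensional space of vectors in $\mathbb R^N$ whose components sum to zero.

Let $p\in\Delta$ be completely mixed. Its components $p_1,\dots,p_n$ will be chosen very small in the Appendix. In the game $\Gamma_0$, both players have strategies $0,\dots,n$ and receive

$$\Phi(\sigma,\tau)=-\langle\sigma-p,\ \tau-q\rangle$$

when Row plays $\sigma$ and Column plays $\tau$. Clearly $(p,q)$ is an equilibrium.

Row's *advantage* of a strategy $i\ge1$ is its payoff minus that of strategy $0$. Against column $j$ it equals $-\langle e_i-e_0,e_j-q\rangle$, which does not depend on $p$. Moreover,

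$$-\langle e_i-e_0,\ e_j-q\rangle\ \ge\ \gamma-c_0q_0\ >\ \gamma/2\qquad\text{for } j\ne i.\tag{3}$$

Column's best replies to $\sigma$ maximize $c_j(p_j-\sigma_j)$. This maximum is nonnegative, so

$$j\text{ is a best reply to }\sigma\quad\Longrightarrow\quad\sigma_j\le p_j.\tag{4}$$

The idea is as follows. By Eqs. (1) and (4), Column cannot play $j$ while $\xi_t(j)>0$. The first alternative in Eq. (2) thus blocks column $0$, which must be played almost all the time if the frequencies are to approach $q$. The second alternative blocks column $i$ for a long time, because $p_i$ is small. By Eq. (3), the accumulated advantage of $i$ then grows until Row can no longer play $0$. This creates larger excesses still, and Row never returns to $0$. Lemma 6 makes this precise.

We also need the function

$$g(\sigma)=\max_j\Phi(\sigma,e_j).$$

The numbers $\Phi(\sigma,e_j)$ have $q$-average zero, and they are all equal only if $\sigma=p$. So $g$ is a continuous, positively homogeneous function of $\sigma-p$ that is positive for $\sigma\ne p$.

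### 4.2 Removing the other equilibria

Von Schemde and von Stengel [8], confirming a conjecture of Hofbauer for two players, showed that an equilibrium of a nondegenerate game can be made unique by adding strategies exactly when its index is $+1$. Govindan, Laraki and Pahl [3] extended this to more players. They also recall Hofbauer's observation that the unstable mixed equilibrium of a $3\times3$ coordination game has index $+1$.

We borrow this idea. We give a direct construction, because Row's advantages must remain bounded independently of $p$.

Let $N$ be odd, so that $H$ has even dimension, and let $L=4N$. Split $H$ into planes that are orthogonal for the Euclidean inner product, and let $Q$ rotate each of them by the angle $\pi/L$. Then $Q^L=-I$. The vectors $v_j=e_j-\mathbf 1/N$ satisfy $\|Qv_j-v_j\|_2\le\pi/L<1/N$. Therefore

$$(v_j)_k<0\quad\text{and}\quad(Qv_j)_k<0\qquad\text{for } k\ne j.\tag{5}$$

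Define $W$ by $(Wz)_k=q_k\big(z_k-\sum_jq_jz_j\big)$. It takes values in $H$ and its kernel consists of the constant vectors, so it restricts to a bijection of $H$. Also $Wv_j=q_j(e_j-q)$. For $0\le\ell\le L$, put

$$a_{j\ell}=WQ^\ell v_j/q_j,\qquad\text{so that}\quad a_{j0}=e_j-q,\quad a_{jL}=-(e_j-q).$$

In the game $\Gamma_1$, Column chooses a pair $(j,\ell)$, and we call $\ell$ its *level*. The payoffs of Row and Column are

$$u^1=-\langle\sigma-p,\ a_{j\ell}\rangle,\qquad u^2=(\ell+1)\Phi(\sigma,e_j)-\tfrac12\delta\ell(\ell+1).$$

Here $\delta>0$ is so small that $g>L\delta$ on the boundary of $\Delta$. Level $0$ is a copy of $\Gamma_0$, and we regard $q$ as a strategy on this level.

For $G\ge0$, the expression $(\ell+1)G-\tfrac12\delta\ell(\ell+1)$ changes by $G-\delta\ell$ from level $\ell-1$ to level $\ell$. This gives the *level rule*: the expression is maximized at one level or at two consecutive levels; only at level $0$ if $G<\delta$; and only at level $L$ if $G>L\delta$.

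### 4.3 Using a third player

A third player lets us treat both parities. He chooses a level $\ell\in\{0,1,2\}$ and a number $w$.

For odd $N$, we fix $w=0$ and $b=0$. For even $N$, he chooses $w\in\{-1,1\}$, and we fix a nonzero $b\in H$ so small that

$$|\langle\sigma-p,b\rangle|<g(\sigma)\ \text{ for }\sigma\ne p,\qquad|\langle e_i-e_0,b\rangle|\le\gamma/4\ \text{ for } i\ge1.\tag{6}$$

By homogeneity, $b$ can be chosen independently of $p$.

In both cases $H_0=\{z\in H:\langle b,z\rangle=0\}$ has even dimension. Choose a linear map $J:H\to H_0$ with $Jb=0$ and $J^2=-I$ on $H_0$. Put $T_0=I$, $T_1=J$ and $T_2=-I$. The payoffs in the game $\Gamma_2$ are

$$\begin{aligned}u^1&=-\langle\sigma-p,\ T_\ell(\tau-q)+wb\rangle,\\ u^2&=\Phi(\sigma,\tau),\\ u^3&=(\ell+1)\big[\Phi(\sigma,\tau)-w\langle b,\tau-q\rangle\big]-\tfrac12\delta\ell(\ell+1).\end{aligned}$$

Now $\delta>0$ is such that $g>2\delta$ on the boundary of $\Delta$ and, for even $N$, $\langle b,b\rangle>2\delta$.

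## 5 Non-convergence results

We first consider a prescribed equilibrium (Sec. 5.1). We then let the players choose their target, in games with two players (Sec. 5.2) and with three (Sec. 5.3).

### 5.1 Equilibria that cannot be learned

**Theorem 2 (an equilibrium out of reach)** *Let $N\ge2$ and $0<r<N-1$. There is an open set of $N\times N$ games, containing a game with identical payoffs, each of which has a completely mixed equilibrium that is out of reach.*

Together with Theorem 1, this determines when [7, Theorem 4] has a converse. The limits of $r$-histories are precisely the equilibria, in all $N\times N$ games, if and only if $r\ge N-1$.

Fudenberg and Kreps [2] showed that any equilibrium can be learned under asymptotically empirical assessment rules tailored to it. Theorem 2 shows that the IDM has this flexibility only when it is imprecise enough.

In the other direction, continuous-time results show that mixed equilibria are almost never approached cyclically when the supports have more than two strategies [4], and almost never approached in regular potential games [10]. These results allow exceptional trajectories, which coordinating players could try to follow. Theorem 2 allows none.

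### 5.2 Games in which nothing can be learned

**Theorem 3 (no convergent history)** *Let $N\ge3$ be odd and $0<r<N-1$. There is a nonempty open set of $N\times N(4N+1)$ games, each of which has exactly one equilibrium, and this equilibrium is out of reach. In these games no $r$-history converges.*

Theorems 1 and 3 give the following, where for even $N$ we apply Theorem 3 to $N-1$.

**Corollary 4 (the threshold for two players)** *Consider the statement that every two-player game in which one player has at most $N$ pure strategies has a convergent $r$-history. For odd $N\ge3$, it holds if and only if $r\ge N-1$. For even $N\ge4$, it holds if $r\ge N-1$ and fails if $r<N-2$.*

The classical example of non-convergence is Shapley's $3\times3$ game [9]. By Theorem 1, that game has a convergent $2$-history, and no single game can serve as a counterexample for all $r$.

Recent work on fictitious play in zero-sum games gives slow convergence under every tie-breaking rule [13], and frequencies that keep moving inside a continuum of equilibria [6]. There the equilibrium set is still approached. We know of no earlier example that excludes convergence for all optimal choices at an arbitrary prescribed prior strength.

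In Theorems 2 and 3, only Column's prior strength has to be below $N-1$. Row's may be any number fixed before the game is built, since it only affects the constant $R$ in the proof.

### 5.3 Three players

**Theorem 5 (no convergent history with three players)** *Let $N\ge2$ and $0<r<N-1$. There is a three-player game with exactly one equilibrium and no convergent $r$-history. Two players have $N$ pure strategies. The third has three if $N$ is odd, and six if $N$ is even.*

So for $N=3$ and for every $N\ge5$, all three-player games with at most $N$ strategies per player have a convergent $r$-history if and only if $r\ge N-1$.

## 6 Overview and conclusions

How should the prior strength be chosen? Walley [12] argues that it should not depend on the number of categories, and suggests the values $1$ and $2$. For learning in games, every such choice has a price. With $r=1$, convergence is impossible on an open set of $3\times39$ games. With $r=2$, it is possible whenever one of two players has at most three strategies, but impossible on an open set of $5\times105$ games. No additional criterion for selecting among optimal strategies can help in these games, because every selection produces an $r$-history.

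Two questions remain open for two players. The first is the exact threshold in Corollary 4 for even $N$. The equilibrium $(p,q)$ of $\Gamma_0$ has index $(-1)^{N-1}$, so for even $N$ it cannot be made unique by adding inferior replies [3], and a different example would be needed. The second is whether Theorem 3 holds for $N\times N$ games.

## A Appendix: proofs

**Proof of Theorem 1.** Consider a player with equilibrium strategy $p$ and counts $x_t$. We keep $x_t\le(t+r)p$, which holds for $t=0$. If it holds for $t$, then the numbers $(t+1+r)p_k-x_t(k)$, with $k$ in the support of $p$, sum to $r+1\ge N$. So one of them is at least $1$. Playing that $k$ preserves the inequality.

If all players do this, their equilibrium strategies remain in the assessments, by Eq. (1). Each move lies in the support of the equilibrium, and is therefore optimal. The numbers $(t+r)p_k-x_t(k)$ are nonnegative and sum to $r$, so $|x_t(k)-tp_k|\le r$.

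For the last claim, let Row have at most $N$ strategies and payoff matrix $A$. Let $p$ be his strategy in some equilibrium, and let $B$ be the set of Column's pure best replies to $p$. Consider the pairs $(\tau,v)$ such that $\tau$ is a mixed strategy on $B$ and $(A\tau)_i\le v$ for all $i$, with equality on the support of $p$. They form a nonempty polytope in $\mathbb R^{|B|+1}$, and each gives an equilibrium $(p,\tau)$. Apart from $\tau\ge0$ there are at most $N+1$ constraints. So at a vertex, at least $|B|-N$ components of $\tau$ vanish. $\square$

**Lemma 6 (used to prove Theorems 2, 3 and 5)** *Let $\kappa,R>0$, and put*

$$D=\lceil 2R/\kappa\rceil,\qquad\eta=\frac{\theta}{4D+2+2n^2}.$$

*Let $p\in\Delta$ satisfy $0<p_i<\eta$ for $i\ge1$. Consider a history in which Row plays $i_t$ and Column plays $j_t$ in round $t$, and real numbers $U_t(1),\dots,U_t(n)$, such that for all large $t$:*

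*(a) $j_{t+1}\in\{0,\dots,n\}$ and $\xi_t(j_{t+1})\le0$;*

*(b) $U_{t+1}(i)\ge U_t(i)+\kappa$ for every $i\ge1$ with $i\ne j_{t+1}$;*

*(c) if $i_t\ge1$ then $U_t(i_t)\ge-R$, and if $i_t=0$ then $U_t(i)\le R$ for all $i\ge1$.*

*If Row plays $0$ infinitely often, then $j_{t+1}\ne0$ for all large critical $t$.*

**Proof of Lemma 6.** By (a) and (b), $U_t(i)$ increases by at least $\kappa$ in the next round whenever $\xi_t(i)>0$. With (c), this gives the following for large $s<s'$ and any $i\ge1$:

$$i_s=i,\quad i_{s'}=0,\quad\xi_{t'}(i)>0\text{ for }s\le t'<s'\qquad\Longrightarrow\qquad s'-s\le D.\tag{A.1}$$

Indeed, $-R+\kappa(s'-s)\le U_{s'}(i)\le R$.

Suppose that $t$ is large and critical, and that $j_{t+1}=0$. By (a), $\xi_t(0)\le0$, so $\sum_{k\ge1}\xi_t(k)\ge-r$. Let $h$ be the largest of $\xi_t(1),\dots,\xi_t(n)$, attained at $i$. By Eq. (2),

$$h\ge\theta,\qquad\text{and}\qquad\xi_t(k)\ge-r-(n-1)h\quad\text{for all }k\ge1.\tag{A.2}$$

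Let $s\le t$ be the last round up to $t$ in which Row played $i$. It is large too, since $s\ge x_t(i)>(t+r)p_i$. Let $s'$ be the first round after $t+D$ in which Row plays $0$, and put $m=s'-t>D$.

The excess of $i$ is at least $h$ from round $s$ to round $t$. After that it falls by less than $\eta$ per round. If $m\le h/\eta$, it is thus positive for $s\le t'<s'$, which contradicts (A.1). Hence

$$h<\eta m\qquad\text{and}\qquad m>\theta/\eta=4D+2+2n^2.\tag{A.3}$$

Row does not play $0$ in the $m-2D-1$ rounds $t+D+1,\dots,s'-D-1$. So he plays some $k\ge1$ in at least $(m-2D-1)/n$ of them. Let $s''$ be the last of these rounds in which he plays $k$. For $s''\le t'<s'$, Eqs. (A.2) and (A.3) and the bound $n\eta<1/(2n)$ give

$$\begin{aligned}\xi_{t'}(k)&\ \ge\ -r-(n-1)h+\frac{m-2D-1}{n}-\eta m\\&\ \ge\ \frac{m-2D-1}{n}-r-n\eta m\ \ge\ \frac{m-4D-2-2nr}{2n}\ >\ 0.\end{aligned}$$

As $s'-s''\ge D+1$, this contradicts (A.1) for the strategy $k$. $\square$

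**Lemma 7 (critical rounds are frequent)** *Suppose that $1,p_1,\dots,p_n$ are linearly independent over the rationals. For every $p'$ close enough to $p$, the rounds that are critical for $p'$ have lower density at least $d$.*

**Proof of Lemma 7.** The open cube $O=(1-2\theta,1-\theta)^n$ has volume $2d$. Choose a closed cube $K\subset O$ with volume greater than $d$.

We use Weyl's equidistribution theorem [5]: the fraction of $k\in\{0,\dots,M-1\}$ for which $z+k(p_1,\dots,p_n)$ lies in $K$ modulo $1$ tends to the volume of $K$ as $M\to\infty$, uniformly in $z\in\mathbb R^n$. Fix $M$ such that this fraction is at least $d$ for all $z$.

Let $M\|p'-p\|_\infty$ be smaller than the distance from $K$ to the boundary of $O$. Then, for all $z$, at least $dM$ of the points $z+k(p'_1,\dots,p'_n)$ lie in $O$ modulo $1$. So any $M$ consecutive rounds include at least $dM$ that are critical for $p'$. $\square$

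**Lemma 8 (uniqueness)** *For odd $N$, the only equilibrium of $\Gamma_1$ is $(p,q)$. For every $N$, the only equilibrium of $\Gamma_2$ has Row play $p$, Column play $q$, and the third player use level $0$ with $w$ of mean zero.*

**Proof of Lemma 8.** The stated profiles are equilibria. In both games, Row's expected payoff has the form $-\langle\sigma-p,V\rangle$, where $V\in H$ depends on the other players. So in any equilibrium his payoff is nonnegative, because $p$ yields $0$. If his equilibrium strategy $\sigma$ is completely mixed, then $V$ is orthogonal to $H$, so $V=0$.

*The game $\Gamma_1$.* Let $(\sigma,\tau)$ be an equilibrium, so $V=\sum\tau_{j\ell}a_{j\ell}$. Column only uses indices $j$ with $\Phi(\sigma,e_j)=g(\sigma)$, and his levels obey the level rule with $G=g(\sigma)$.

If $g(\sigma)>L\delta$, he only uses level $L$. Row's payoff is then $-g(\sigma)<0$, which is impossible. So $g(\sigma)\le L\delta$. Hence $\sigma$ is completely mixed and $V=0$.

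Suppose that $\sigma\ne p$, and choose $k$ with $\sigma_k>p_k$. By Eq. (4), Column does not use the index $k$. His levels lie in some set $\{\ell,\ell+1\}$. So $Q^{-\ell}W^{-1}V$ is a combination of the vectors $v_j$ and $Qv_j$, $j\ne k$, with nonnegative coefficients that are not all zero. By Eq. (5) its $k$-th component is negative, contradicting $V=0$.

Thus $\sigma=p$. Only level $0$ is used, and $0=V=\tau-q$.

*The game $\Gamma_2$.* Consider an equilibrium in which Row and Column play $\sigma$ and $\tau$. Let $\bar w$ and $\bar T$ be the means of $w$ and $T_\ell$, so that $V=\bar T(\tau-q)+\bar wb$. Put $\lambda=\langle b,\tau-q\rangle$.

Column's optimality gives $\Phi(\sigma,\tau)=g(\sigma)$. The third player's optimality gives $\bar w\lambda=-|\lambda|$, and his levels obey the level rule with $L=2$ and $G=g(\sigma)+|\lambda|$.

Suppose that $G>2\delta$. Then $\bar T=-I$, and Row's payoff is $-g(\sigma)-\bar w\langle\sigma-p,b\rangle$. By Eq. (6), this is nonnegative only if $\sigma=p$. Then $V=0$, so $\tau-q=\bar wb$ and $\bar w\lambda=\bar w^2\langle b,b\rangle\ge0$. Hence $\lambda=0$ and $G=0$, a contradiction.

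So $G\le2\delta$, the strategy $\sigma$ is completely mixed, and $V=0$. We claim that $\lambda=\bar w=0$. This is trivial for odd $N$. For even $N$, note that $\langle b,T_\ell(\tau-q)\rangle$ equals $\lambda$, $0$ or $-\lambda$. So $\langle b,V\rangle=0$ implies

$$|\bar w|\langle b,b\rangle\le|\lambda|\le2\delta<\langle b,b\rangle.$$

Thus $|\bar w|<1$, and $\bar w\lambda=-|\lambda|$ forces $\lambda=0$. The first inequality then gives $\bar w=0$.

Now $\tau-q\in H_0$ and $\bar T(\tau-q)=0$. Levels $0$ and $2$ are not both used, so $\bar T=\alpha I+\beta J$ with $(\alpha,\beta)\ne(0,0)$. This map is invertible on $H_0$, because $J^2=-I$ there. Hence $\tau=q$. Finally $g(\sigma)=\Phi(\sigma,q)=0$, so $\sigma=p$ and only level $0$ is used. $\square$

**Proof of Theorems 2 and 3.** Let $\Gamma$ be $\Gamma_0$ for Theorem 2, and $\Gamma_1$ for Theorem 3. We identify the columns of level $0$ with $0,\dots,n$.

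*Choice of parameters.* Row's advantages in $\Gamma$ depend neither on $p$ nor on $\delta$. Let $C$ exceed all their absolute values. Take $\eta$ from Lemma 6 with $\kappa=\gamma/2$ and $R=(r+1)C$. Choose $p$ such that $0<p_i<\eta$ for $i\ge1$ and $1,p_1,\dots,p_n$ are rationally independent. For $\Gamma_1$, then choose $\delta$ as in Sec. 4.2.

*Nearby games.* Let $\Gamma'$ be any game whose payoffs are within $\varepsilon$ of those of $\Gamma$, with $\varepsilon$ sufficiently small.

In $\Gamma_0$, the linear equations that make a player indifferent between all his strategies have a unique solution. So in $\Gamma'$ there is a unique $p'$ that makes Column indifferent between the columns of level $0$, and a unique $q'$ on level $0$ that makes Row indifferent. They are close to $p$ and $q$. Columns of positive level are not best replies anywhere in a fixed neighborhood of $p$. Hence $(p',q')$ is an equilibrium of $\Gamma'$.

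We may assume that $0<p'_i<\eta$ for $i\ge1$, that Lemma 7 applies to $p'$, and, as $q_0=1-d/2$, that $q'_0>1-3d/4$. Row's advantages are still bounded in absolute value by $C$. By Eq. (3), the advantage of $i$ against a column $j\ne i$ of level $0$ still exceeds $\gamma/2$.

Eq. (4) holds for the columns of level $0$ in $\Gamma'$, with $p'$ in place of $p$. To see this, let $z=\sigma-p'$ and suppose that $z_j>0$. Since $z\in H$, some $k$ has $z_k\le-\|z\|_\infty/n$. The payoff of column $k$ minus that of column $j$ vanishes at $p'$. At $\sigma$ it therefore equals

$$c_jz_j-c_kz_k+O(\varepsilon)\|z\|_\infty\ \ge\ \big(c_0/n-O(\varepsilon)\big)\|z\|_\infty\ >\ 0.$$

So $j$ is not a best reply to $\sigma$.

*The equilibrium $(p',q')$ is out of reach.* Choose a small closed neighborhood of $(p',q')$ on which

- Row's strategy $0$ has weight at least $p'_0/2$;
- column $0$ has weight at least $1-3d/4$; and
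- all best replies to Row's strategy have level $0$.

Suppose that the frequencies of an $r$-history of $\Gamma'$ stay in this neighborhood for all large $t$. Then Row plays $0$ infinitely often. We check the other conditions of Lemma 6, with the excess defined from $p'$.

Column's assessment lies within $r/(t+r)$ of $x_t/t$, so he eventually uses only level $0$. His move $j=j_{t+1}$ is a best reply to some $\sigma\in\mu(x_t)$. By Eqs. (1) and (4),

$$x_t(j)\le(t+r)\sigma_j\le(t+r)p'_j,$$

which is (a).

Let $U_t(i)$ be the sum of the advantages of $i$ against Column's first $t$ moves. Then (b) holds.

Row's move in round $t$ is a best reply to some $(y_{t-1}+r\rho)/(t-1+r)$. Multiplied by $t-1+r$, the advantage of $i$ against this strategy is within $rC$ of $U_{t-1}(i)$, and so within $R$ of $U_t(i)$. This advantage is nonnegative if Row plays $i$, and nonpositive if he plays $0$. This gives (c).

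By Lemmas 6 and 7, the frequency of column $0$ has upper limit at most $1-d$. This contradicts the choice of the neighborhood, and proves Theorem 2.

*Uniqueness.* Let $\Gamma=\Gamma_1$. The equilibrium correspondence has a closed graph, so by Lemma 8 all equilibria of $\Gamma'$ are close to $(p,q)$ when $\varepsilon$ is small. Such an equilibrium uses all rows, all columns of level $0$, and no other column. It solves the indifference equations, and so equals $(p',q')$. A convergent $r$-history would have this equilibrium as its limit, which we have excluded. This proves Theorem 3. $\square$

**Proof of Theorem 5.** We use $\Gamma_2$. Fix $b$ as in Sec. 4.3, and take $\eta$ from Lemma 6 with $\kappa=\gamma/4$ and $R=2r+3$. Choose $p$ as in the previous proof, and then $\delta$ as in Sec. 4.3.

Suppose that an $r$-history converges. Its limit is the equilibrium of Lemma 8, so Row plays $0$ infinitely often. The third player's assessments shrink to $(p,q)$, so he eventually uses only level $0$. Let $w_s$ be his choice of $w$ in round $s$, and define

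$$U_t(i)=-\sum_{s\le t}\langle e_i-e_0,\ e_{j_s}-q+w_sb\rangle .$$

Every possible summand has absolute value at most $2$. Condition (a) of Lemma 6 follows from Eqs. (1) and (4), and (b) follows from Eqs. (3) and (6).

For (c), consider any beliefs that Row may use in round $t$. Let $\tau$ be his belief about Column, and let $\bar w$ and $\bar T$ be the means under his belief about the third player. Multiplied by $t-1+r$, the advantage of $i$ is

$$-(t-1+r)\langle e_i-e_0,\ \tau-q+\bar wb\rangle\ -\ (t-1+r)\langle e_i-e_0,\ (\bar T-I)(\tau-q)\rangle.$$

The first term is within $2r$ of $U_{t-1}(i)$, and so within $2r+2$ of $U_t(i)$. Positive levels are played only finitely often, so $\bar T-I=O(1/t)$. Also $\tau\to q$. Both estimates are uniform over Row's assessments, so the second term tends to zero uniformly. As in the previous proof, (c) follows for large $t$.

By Lemmas 6 and 7, the limiting frequency of column $0$ is at most $1-d$. But it equals $q_0=1-d/2$, a contradiction. $\square$
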